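# Bayes or Entropy: An Axiomatic Classification of Estimators for Linear Inverse Problems with Finitely Supported Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimation method for linear inverse problems turns a prior, a design matrix and data into a point estimate. We consider methods defined for all finitely supported priors. Each method declares which parameter values are possible, by choosing a closed set between the support of the prior and its convex hull. We classify the methods that commute with affine maps, solve independent problems separately, cannot be uniformly improved in squared error under a randomized design, and are continuous in the data and, at interior data, jointly in the data and design. No entropy or optimization principle is postulated. There are exactly two families. The first applies Bayes' rule to a fixed weighted average of finitely many independent draws from the prior. The second consists of scale mixtures of maximum entropy in the mean. If data can also be processed sequentially, exactly two methods remain: the Bayes posterior mean and the entropic estimator of Golan and Gzyl. Under an additional assumption of continuity along discretizations, the entropic estimator is also determined, at interior data, for priors whose Laplace transform has an open domain.

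**Keywords:** maximum entropy in the mean; generalized maximum entropy; Bayes' rule; axiomatic characterization; admissibility; inverse problems

## 1. Introduction

A researcher who holds a prior for the signal and the noise in the model $y=X\beta+\varepsilon$ can use it in many ways. One is to condition it on the data. Another, developed by Golan and Gzyl [1], is to write the unknowns as the means of an auxiliary law, and to choose that law by maximizing entropy relative to the prior. This second method contains Generalized Maximum Entropy [2] and is a form of Maximum Entropy in the Mean [3,4].

Under normal priors the two methods agree with each other and with penalized least squares [1]. In general they differ, and the entropic recipe calls for a justification. Why should an unknown vector be treated as a mean, and an observed number as a constraint on an expectation? Why use Shannon's entropy? Are there other methods with an equal claim? The first question is the problem of the "constraint rule", examined by Uffink [5].

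This paper has three objectives, all for methods defined on finitely supported priors. First, we find every method that satisfies four requirements shared by the Bayesian and entropic methods (Theorem 2.1). Second, we show that only these two methods also allow sequential processing of the data (Theorem 2.2). Third, we show that if sequential processing is replaced by a product rule, the solutions form a single sequence: Bayes' rule for the average of $n$ draws, $n=1,2,\dots$, together with the entropic estimator (Theorem 2.3). The assumptions mention no sample size and no repeated draws. The integer $n$ is a consequence of them.

The axiomatic study of entropy goes back to Shore and Johnson [6], who assume that a functional is optimized, and to Tikochinsky, Tishby and Levine [7], who argue from repeated experiments. Paris and Vencovská [8] and Csiszár [9] assume, among other things, that an estimate does not change when new data confirm it. Csiszár treats linear inverse problems, and his work is the closest to ours. Trésor, van de Laar and de Vries [10] recently derived divergence minimization from invariance under reformulation.

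In these theories the data constrain a probability law, or a vector in a convex set fixed in advance. Conditioning is therefore not a competing answer to the same problem. It is recovered by changing the constraint [11], or is related to entropy by a limit theorem [3,12]. Here the set of possible values is part of what must be found. We assume neither optimization, nor the confirmation property, nor Csiszár's locality. To our knowledge, this is the first classification in which conditioning and entropy maximization arise as alternative solutions of the same axioms.

Several ingredients have precedents. The mixtures of log-Laplace transforms in our second family are the additive risk measures of Goovaerts *et al.* [13] and the monotone additive statistics of Mu *et al.* [14]. Sandomirskiy and Tamuz [15] characterize exponential tilting by independence. We do not use these theorems. We do adapt the reservoir argument of statistical mechanics [16] and the separation argument of decision theory [17].

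Section 2 states the problem and its solution, and Section 3 gives two examples. Section 4 develops the classification. Section 5 shows that none of the four requirements can be dropped. Section 6 treats continuous priors, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Problem Statement and Solution

### 2.1. Notation and Problem Statement

With $x=(\beta,\varepsilon)$ and $A=[X\ I]$, the linear model becomes $Ax=y$. We allow any matrix $A$. The data then say that $x$ belongs to the affine subspace
$$L=\{x: Ax=y\}.$$

Until Section 6, a *prior* is a finitely supported probability measure $Q$ on some $\mathbb R^d$. Its coordinates need not be independent. We write $C_Q$ for the convex hull of its support, and $TQ$ for its image under a map $T$.

A *method* assigns to every prior $Q$:

- a closed set $D_Q$ of *possible values*, with $\operatorname{supp}Q\subseteq D_Q\subseteq C_Q$;
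- an estimate $R(Q,L)\in\mathbb R^d$ for every affine subspace $L$ that meets $D_Q$.

The Bayesian method has $D_Q=\operatorname{supp}Q$. The entropic method has $D_Q=C_Q$.

**Assumption 2.1 (Invariance).** For every affine map $T$, we have $D_{TQ}=TD_Q$, and $R(TQ,L)=T\,R(Q,T^{-1}L)$ whenever $L$ meets $D_{TQ}$.

**Comment.** The map need not be invertible. If the data concern only $Tx$, then $Tx$ may be estimated in either the full or the reduced model.

**Assumption 2.2 (Independence).** We have $D_{Q\otimes Q'}=D_Q\times D_{Q'}$ and
$$R(Q\otimes Q',L\times L')=\big(R(Q,L),R(Q',L')\big).$$

**Assumption 2.3 (Admissibility).** Fix $Q$, a subspace $L$ meeting $D_Q$, and matrices $B_1,\dots,B_k$. For $x\in L\cap D_Q$, put $\hat x_j=R(Q,\{x'\in L:B_jx'=B_jx\})$. There are no functions $g_1,\dots,g_k$ and no $\epsilon>0$ such that
$$\frac1k\sum_{j=1}^k|g_j(B_jx)-x|^2\le\frac1k\sum_{j=1}^k|\hat x_j-x|^2-\epsilon\qquad\text{for all }x\in L\cap D_Q. \tag{1}$$

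**Comment.** One further measurement is drawn at random from a finite list. We ask only that no competitor beat the method by a fixed margin at every possible parameter value. This is a form of extended admissibility [17,18].

**Assumption 2.4 (Stability).** Fix $Q$. For each $A$, the estimate $R(Q,\{Ax=y\})$ is continuous in $y\in AD_Q$. It is jointly continuous in $(A,y)$ at every pair for which $y$ is an interior point of $AD_Q$.

Assumption 2.3 with $k=1$ and $B_1=0$ gives
$$R(Q,L)\in\operatorname{conv}(L\cap D_Q). \tag{2}$$
Otherwise, projecting the estimate onto this compact convex set would improve it uniformly.

It is convenient to work with random vectors that take finitely many values. We write $D_Y$ and $C_Y$ for the sets attached to the law of $Y$. For $y\in D_Y$, let $R[W\mid Y=y]$ be the $W$-block of the estimate when the prior is the law of $(Y,W)$ and the first block is observed to equal $y$.

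**Lemma 2.1.** Under Assumptions 2.1–2.3:

(a) If $\xi$ has law $Q$, and $Y=T_1\xi$, $W=T_2\xi$ with $T_1,T_2$ affine, then $R[W\mid Y=y]=T_2R(Q,T_1^{-1}y)$.

(b) $R[W\mid Y=y]$ is computed componentwise, is linear in $W$, and lies in $C_W$. Also $R[Y\mid Y=y]=y$.

(c) Observations that are affine functions of each other give the same estimates at corresponding data.

(d) If $Y'$ is independent of $(Y,W)$, then $R[W\mid Y=y,Y'=y']=R[W\mid Y=y]$.

**Proof.** Part (a) is invariance under $(T_1,T_2)$. Part (b) follows from (a) and (2). Invariance under a parametrization of the affine hull of $C_Q$ shows that $R(Q,L)$ depends only on the intersection of $L$ with that hull. Applied to the joint law of $W$ and the two observations, this gives (c). Part (d) is Assumption 2.2. ∎

For $\xi$ with law $Q$, define
$$P(z)=R[\mathbf 1\{\xi=z\}\mid A\xi=y],\qquad z\in\operatorname{supp}Q.$$
By Lemma 2.1, $P$ is a probability law with mean $R(Q,L)$. We call it the *post-data law*. Thus the representation of the estimate as the mean of an auxiliary law, which is the starting point of [1], already follows from the assumptions.

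### 2.2. The Solution

**The first family.** Let $a=(a_1,\dots,a_n)$ have positive entries that sum to one. Let $\xi_1,\dots,\xi_n$ be independent with law $Q$, and put $\bar\xi=\sum_j a_j\xi_j$. The method $\mathcal B_a$ is
$$D_Q=\operatorname{supp}(\text{law of }\bar\xi),\qquad R(Q,L)=E[\bar\xi\mid\bar\xi\in L]. \tag{3}$$
For $n=1$ this is the Bayes posterior mean.

**The second family.** Let $\nu$ be a probability measure on $(0,\infty)$, and write $q(z)=Q(\{z\})$. For a function $\theta:\operatorname{supp}Q\to[-\infty,\infty)$, not identically $-\infty$, put
$$p_\theta(z)=\int\frac{q(z)e^{t\theta(z)}}{\sum_{z'}q(z')e^{t\theta(z')}}\,d\nu(t). \tag{4}$$
Let $\mathcal F$ be the set of laws on $\operatorname{supp}Q$ whose mean lies in $L$. We use the convention $0\cdot(-\infty)=0$.

**Lemma 2.2.** Suppose that $L=\{Ax=y\}$ meets $C_Q$. Exactly one law in $\mathcal F$ has the form $p_\theta$ with $r\mapsto\langle\theta,r\rangle$ finite and constant on $\mathcal F$. This law is continuous in $y\in AC_Q$, and jointly continuous in $(A,y)$ at interior data. If $y$ is in the relative interior of $AC_Q$, one may take $\theta(z)=-\langle\lambda^*,Az\rangle$, where $\lambda^*$ minimizes
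$$\Sigma_\nu(\lambda)=\int\frac{\ln\Omega(t\lambda)}{t}\,d\nu(t)+\langle\lambda,y\rangle,\qquad\Omega(\lambda)=E_Q\,e^{-\langle\lambda,A\xi\rangle}. \tag{5}$$

The proof is in the Appendix.

The method $\mathcal E_\nu$ has $D_Q=C_Q$ and returns the mean of this law. When $\nu$ is a point mass, (5) is a rescaling of the concentrated entropy function of [1], and $\mathcal E_\nu$ is *the entropic estimator*.

**Theorem 2.1.** A method for finitely supported priors satisfies Assumptions 2.1–2.4 if and only if it is $\mathcal B_a$ for some finite weight vector $a$, or $\mathcal E_\nu$ for some probability measure $\nu$ on $(0,\infty)$. The same $a$ or $\nu$ serves for all priors, designs and data. The vector $a$ is unique up to order, and $\nu$ is unique up to dilation.

Our last assumption says that the post-data law can serve as the prior when more data arrive and the old data are retained. It corresponds to Csiszár's transitivity [9].

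**Assumption 2.5 (Sequential processing).** Let $P$ be the post-data law for $(Q,L)$. If $L'\subseteq L$ meets $D_Q$, then $L'$ meets $D_P$ and $R(P,L')=R(Q,L')$.

**Theorem 2.2.** Exactly two methods for finitely supported priors satisfy Assumptions 2.1–2.5: the Bayes posterior mean and the entropic estimator. In particular, if such a method admits, for even one prior, a possible value outside the support, then it is the entropic estimator for every prior.

**Comment.** In [1,2] the support points only delimit a convex constraint set, and the true parameter may lie anywhere in that set. Given the five assumptions, this reading of the prior forces the entropic estimator.

We say that a method obeys the *product rule* if
$$R[WW'\mid Y=y,Y'=y']=R[W\mid Y=y]\;R[W'\mid Y'=y']$$
whenever $W,W'$ are scalar and $(Y,W)$ is independent of $(Y',W')$.

**Theorem 2.3.** The methods for finitely supported priors that satisfy Assumptions 2.1–2.4 and the product rule are exactly $\mathcal B_{(1/n,\dots,1/n)}$, $n=1,2,\dots$, and the entropic estimator.

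## 3. Closed Form Examples

### 3.1. Two-Point Signal and Noise

Let $y=\beta+\varepsilon$, with independent uniform priors on $\{-1,1\}$ for $\beta$ and on $\{-2,2\}$ for $\varepsilon$. Suppose that $y=1$.

Bayes' rule gives $\hat\beta=-1$. Under $\mathcal B_{(1/2,1/2)}$, the possible pairs $(\beta,\varepsilon)$ are $(1,0)$ and $(-1,2)$, with odds $2:1$, so $\hat\beta=1/3$. The entropic estimate is $\tanh s$, where $\tanh s+2\tanh 2s=1$, so $\hat\beta\approx0.207$.

### 3.2. Independent Coins

Let $Y_1,\dots,Y_k$ be independent and uniform on $\{0,1\}$, each with datum $3/4$. Put $\ell(t)=e^t/(1+e^t)$, and let $c>0$ solve $\int\ell(ct)\,d\nu(t)=3/4$. Under $\mathcal E_\nu$ we have $\theta=c\sum_iY_i$, and therefore
$$R[Y_1\cdots Y_k\mid Y_1=\dots=Y_k=3/4]=\int\ell(ct)^k\,d\nu(t). \tag{6}$$

These moments determine the law of $\ell(ct)$, and hence determine $\nu$ up to dilation. For $k=2$, the value is $9/16$ if and only if $\nu$ is a point mass. This test is a version of the kangaroo problem of Gull and Skilling [19].

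## 4. Main Results

In Sections 4.1–4.4 we fix a method that satisfies Assumptions 2.1–2.4.

### 4.1. Sufficiency

**Lemma 4.1.** $R[W\mid Y=y]=R[E(W\mid Y)\mid Y=y]$.

**Proof.** We may take $W$ scalar. Let $f(Y,\cdot)$ be its conditional quantile function given $Y$, and let $U$ be uniform on $[0,1)$ and independent of $Y$. Put
$$W_i=f\big(Y,(U+i/m)\bmod 1\big),\qquad i=1,\dots,m.$$
Each $(Y,W_i)$ has the law of $(Y,W)$. By linearity, the average of the $W_i$ has the same estimate as $W$.

This average is a Riemann sum of a monotone function. It differs from $E(W\mid Y)$ by at most $(\max W-\min W)/m$, almost surely. By Lemma 2.1(b), the two estimates differ by no more than that. Let $m\to\infty$. ∎

### 4.2. The Sets of Possible Values

Let $\omega$ have a strictly positive law $q$ on a finite set $S$, and let $e_\omega\in\mathbb R^S$ be its indicator vector. Then $D(q):=D_{e_\omega}$ is a closed set of probability vectors. Every prior is a linear image of the law of such a vector, so these sets determine all the $D_Q$.

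**Lemma 4.2.** The set $D(q)$ depends only on $S$; denote it by $D(S)$. Moreover:

(a) If $p\in D(S)$ and $\phi:S\to S'$ is any map, then the image law $\phi p$ belongs to $D(S')$.

(b) Any $p\in D(S)$ and $p'\in D(S')$ have a coupling in $D(S\times S')$.

**Proof.** Let $p\in D(q)$, let $q'$ be any strictly positive law on $S'$, and choose $0<\eta<\min q'$. Let $I$ be Bernoulli with parameter $\eta$, independent of $\omega$. If $I=1$, set $\omega'=\phi(\omega)$. Otherwise draw $\omega'$ from $(q'-\eta\,\phi q)/(1-\eta)$. Then $\omega'$ has law $q'$.

By independence, $(p,1)\in D_{(e_\omega,I)}$. By invariance, there is $p''\in D(q')$ with $(p,1,p'')\in D_{(e_\omega,I,e_{\omega'})}$. This point is a convex combination of support points with $I=1$, so $p''=\phi p$. Taking $\phi$ to be the identity shows that $D(q)$ does not depend on $q$, and the general case gives (a).

For (b), take $\omega$ and $\omega'$ independent. The marginal map sends $e_{(\omega,\omega')}$ to $(e_\omega,e_{\omega'})$. It therefore sends $D(S\times S')$ onto $D(S)\times D(S')$. ∎

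**Proposition 4.1 (Dichotomy).** Either $D_Q=C_Q$ for every $Q$, or there is a finite weight vector $a$ such that, for every $Q$,
$$D_Q=\Big\{\sum_{j=1}^na_jz_j:\ z_1,\dots,z_n\in\operatorname{supp}Q\Big\}. \tag{7}$$

The proof is in the Appendix. Stability is what excludes the intermediate cases.

### 4.3. The Bayesian Case

**Proposition 4.2.** If (7) holds, the method is $\mathcal B_a$.

**Proof.** Let $\omega$ have a strictly positive law $q$ on $S$, and let $Y=Y(\omega)$. Let $J$ be independent of $\omega$ and uniform on $\{1,\dots,n\}$. Take as prior the law of $e_{(J,\omega)}$, viewed as a matrix with $n$ rows. Let $L$ prescribe the row sums $a_1,\dots,a_n$.

A possible value has at most $n$ nonzero entries. So the points of $L\cap D_Q$ are exactly the matrices with rows $a_1e_{\omega_1},\dots,a_ne_{\omega_n}$. We identify them with the points $(\omega_1,\dots,\omega_n)$ of $S^n$.

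Consider $n+1$ further measurements:

- For $1\le j\le n$, $B_j$ reveals all rows except row $j$. Given the observed variables, the conditional expectation of $\mathbf 1\{J=j\}e_\omega$ is $\mathbf 1\{J=j\}q$. By Lemma 4.1, the method estimates row $j$ by $a_jq$.
- $B_0$ reveals $y=\sum_{j,s}x_{js}Y(s)=\sum_ja_jY(\omega_j)$. By Lemma 2.1(d), the method estimates the vector of column sums by $R[e_\omega\mid Y=y]$.

Each competitor $(g_0,\dots,g_n)$ has a risk vector in $\mathbb R^{S^n}$, given by its average loss as in (1). The set of vectors lying coordinatewise above some risk vector is convex. By admissibility, it misses the open orthant below the risk vector of the method. Separation gives a probability $\pi$ on $S^n$ for which the method minimizes the average risk. Hence
$$\hat x_j=E_\pi[x\mid B_jx]\quad\pi\text{-almost surely},\qquad j=0,\dots,n. \tag{8}$$

For $j\ge1$, (8) says that $\omega_j$ has conditional law $q$ given the other coordinates. Thus $\pi$ is unchanged when any coordinate is redrawn from $q$. Redrawing them all gives $\pi=q^{\otimes n}$.

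This law charges every point. So (8) with $j=0$ gives, for every $y\in D_Y$,
$$R[e_\omega\mid Y=y]=E\Big[\sum_ja_je_{\omega_j}\ \Big|\ \sum_ja_jY(\omega_j)=y\Big].$$
Formula (3) follows by linearity. ∎

### 4.4. The Entropic Case

In this subsection $D_Q=C_Q$ for every $Q$. The confirmation property, which is an axiom in [8,9], can now be deduced.

**Lemma 4.3 (Confirmation).** If $\hat z=R[Z\mid Y=y]$, then for every $W$,
$$R[W\mid Y=y,Z=\hat z]=R[W\mid Y=y].$$

For scalar $Y$, put
$$m_Y(W;t)=\frac{E[We^{tY}]}{E[e^{tY}]},$$
extended continuously to $t\in[-\infty,\infty]$. We call a probability measure $\nu$ on $[-\infty,\infty]$ *representing* if
$$R\Big[W\ \Big|\ Y=\int m_Y(Y;t)\,d\nu(t)\Big]=\int m_Y(W;t)\,d\nu(t) \tag{9}$$
for every $W$ and every rational-valued $Y$.

**Lemma 4.4.** There is a representing measure $\nu$ with $\int\ell\,d\nu=3/4$.

Lemmas 4.3 and 4.4 are proved in the Appendix.

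**Lemma 4.5.** The measure in Lemma 4.4 is concentrated on $(0,\infty)$.

**Proof.** The set of representing measures is weakly closed, by continuity in the data. It is invariant under $t\mapsto ct$ for rational $c\ne0$, as one sees by replacing $Y$ with $cY$.

We claim that a representing measure $\mu$ other than $\delta_{+\infty}$ and $\delta_{-\infty}$ has no mass at $\pm\infty$. Let $\omega$ be uniform on three points, let $W=e_\omega$, and let $Y$ take the values $0,1,1+\epsilon$, with $\epsilon$ rational. As $\epsilon\to0$ from above or below, the right side of (9) for $\mu$ has limits $p^+$ and $p^-$, with
$$p^+-p^-=\mu(\{+\infty\})(e_3-e_2).$$
In both cases the design tends to $(0,1,1)$, and the datum tends to
$$1-\int(1+2e^t)^{-1}d\mu(t)\in(0,1).$$
Joint continuity gives $p^+=p^-$, so $\mu(\{+\infty\})=0$. Reflection gives $\mu(\{-\infty\})=0$. This proves the claim.

Now dilate $\nu$ by integers tending to infinity. The limit is representing. Its mass at $+\infty$ is $\nu((0,\infty])$, which is positive because $\int\ell\,d\nu>1/2$. By the claim, the limit is $\delta_{+\infty}$, so $\nu((0,\infty])=1$. Finally, $\nu\neq\delta_{+\infty}$ because $\int\ell\,d\nu<1$. The claim then gives $\nu(\{+\infty\})=0$. ∎

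**Proposition 4.3.** If $D_Q=C_Q$ for every $Q$, the method is $\mathcal E_\nu$.

**Proof.** A nonconstant real function $Y$ on a finite set is a limit of rational-valued ones. Since $\nu$ has no mass at infinity, the integrals in (9) converge, and the limiting datum is interior. Joint continuity, applied to the law of the indicator vector, extends (9) to $Y$. For constant $Y$, (9) is Lemma 4.1.

Let $y$ be in the relative interior of $AC_Q$. Take $\lambda^*$ from Lemma 2.2, and let $x^*$ be the estimate given by $\mathcal E_\nu$. Equation (9), with $Y=-\langle\lambda^*,A\xi\rangle$ and $W=\xi$, gives
$$R[\xi\mid Y=-\langle\lambda^*,y\rangle]=x^*.$$
Since $Ax^*=y$, Lemma 4.3 allows us to add the observation $A\xi=y$. Lemma 2.1(c) then allows us to drop $Y$. Thus $R[\xi\mid A\xi=y]=x^*$. Both methods are continuous in $y$, so they agree on all of $AC_Q$. ∎

### 4.5. Proofs of the Theorems

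**Proof of Theorem 2.1.** Necessity follows from Propositions 4.1–4.3. The vector $a$ is recovered from the sets $D(S)$ as a member with the largest number of nonzero entries. The measure $\nu$ is recovered up to dilation from (6), and dilating $\nu$ only rescales $\theta$.

For $\mathcal B_a$, Assumptions 2.1 and 2.2 are immediate from (3). Assumption 2.4 holds because $AD_Q$ is finite. Under the conditional law of $\bar\xi$ given $\bar\xi\in L$, every $\hat x_j$ is a posterior mean. Averaging (1) under that law therefore gives a contradiction, which proves Assumption 2.3.

For $\mathcal E_\nu$, Assumption 2.4 is part of Lemma 2.2. The function (5) depends on the prior and design only through the law of $A\xi$, and it splits into a sum for independent problems. This gives Assumptions 2.1 and 2.2 at relatively interior data, and continuity gives them elsewhere.

Finally, take $x=R(Q,L)$ in Assumption 2.3. The law selected in Lemma 2.2 satisfies the same characterization for every smaller subspace through $x$. So every $\hat x_j$ equals $x$, and (1) fails at this point. ∎

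**Proof of Theorem 2.2.** Bayes' rule satisfies Assumption 2.5. For the entropic estimator, write $P\propto qe^{\theta}$. All laws in $\mathcal F$ are carried by $\operatorname{supp}P$, so $L'$ meets $C_P$. Updating $P$ gives a law proportional to $qe^{\theta+\theta'}$, and this law satisfies the characterization in Lemma 2.2 for $(Q,L')$. Hence the entropic estimator also satisfies Assumption 2.5.

Suppose that $\mathcal E_\nu$ satisfies Assumption 2.5. Let $\xi=(Y_1,Y_2,Y_1Y_2)$ for two independent fair coins. After the datum $Y_1=3/4$, the coins are independent with means $3/4$ and $1/2$. Use this law as the prior and impose $Y_1=Y_2=3/4$. The first multiplier is zero, so the estimate of $Y_1Y_2$ is $9/16$. Comparison with (6) shows that $\nu$ is a point mass.

Now consider $\mathcal B_a$ with $n\ge2$. Let $Y$ charge the three values $0$, $1/a_1$ and $-1/a_2$, with total mass $\epsilon$ away from zero. Take $\xi=(Y,\mathbf 1\{Y\ne0\})$ and the datum $Y=0$. A nonzero solution of $\sum_ja_jY_j=0$ has at least two nonzero terms. So the post-data mass away from zero satisfies
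$$\epsilon'\le n^2\epsilon^2/(1-\epsilon)^n<\epsilon$$
for all sufficiently small $\epsilon$. The solution $(1/a_1,-1/a_2,0,\dots,0)$ shows that both nonzero values retain positive mass. A second update with the same datum therefore gives $\epsilon''<\epsilon'$. This violates Assumption 2.5 with $L'=L$. ∎

**Proof of Theorem 2.3.** With equal weights, exchangeability gives $R[W\mid Y=y]=E[W_1\mid\bar Y=y]$, and the product rule follows. For the entropic estimator, the post-data law of a product problem is a product. By (6), no other $\mathcal E_\nu$ obeys the rule.

Suppose that $\mathcal B_a$ obeys the rule. Let $J,J'$ be independent and uniform on $\{1,\dots,n\}$, and observe $e_J=a$ and $e_{J'}=a$. A possible value of $e_{(J,J')}$ with these marginals has exactly one nonzero entry in each row and each column. Its $(i,j)$ entry therefore vanishes unless $a_i=a_j$. By (2), the same holds for the estimate. The product rule requires this entry to be $a_ia_j>0$, so all the weights are equal. ∎

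## 5. Method Comparison

Each method below satisfies three of Assumptions 2.1–2.4 and belongs to neither family. So none of the four assumptions can be removed from Theorem 2.1.

The first three methods have $D_Q=C_Q$. We test them on the uniform prior on the unit vectors of $\mathbb R^3$, with $A=(0,1,2)$. Every $\mathcal E_\nu$ returns a strictly positive vector for $0<y<2$, and the uniform vector for $y=1$.

### 5.1. Constrained Least Squares

Choose the point of $L\cap C_Q$ nearest to the prior mean. Independent problems separate. The method is admissible because it has zero loss at $x=R(Q,L)$. It is stable because sections of a polytope vary continuously with $y$, and with $(A,y)$ at interior data. In the test with $y=1.9$, it returns $(0,0.1,0.9)$. Only invariance fails.

### 5.2. A Quadratic Divergence

Minimize $\sum_zp(z)^2/q(z)$ over $\mathcal F$ and return the mean. By Jensen's inequality, the optimal density $p/q$ is a function of $Az$, which gives invariance. Admissibility and stability hold as in Section 5.1, and the test gives the same answer. Only independence fails.

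### 5.3. A Design-Dependent Prior

Let $\rho(Az)$ be the squared Mahalanobis distance of $Az$ from the prior mean of $A\xi$, computed in the affine hull of $AC_Q$. Apply the entropic estimator to the prior proportional to $q(z)e^{-\rho(Az)}$.

The function $\rho$ is affinely invariant, is additive over independent problems, and is continuous in $A$ when the covariance of $A\xi$ is nonsingular. In the test with $y=1$, the answer is not uniform. Only admissibility fails.

### 5.4. A Hybrid of Bayes and Entropy

Let $D_Q=\frac12\operatorname{supp}Q+\frac12C_Q$. Consider the pairs $(z,p)$, consisting of a support point and a law on the support, for which $\frac12(z+E_p\xi)\in L$. Keep the pairs that minimize the Kullback–Leibler divergence of $p$ from $Q$. Average the corresponding points of $L$ with weights proportional to $q(z)$.

For fixed $z$, the optimal $p$ is entropic and its divergence depends only on $Az$. This divergence adds over independent problems. Invariance and independence follow. The weights define a law on $L\cap D_Q$ under which all refined estimates are posterior means, so the method is admissible. Its sets $D_Q$ are excluded by Proposition 4.1. Only stability fails.

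## 6. A Comment on Continuous Priors

The classification concerns finitely supported priors. To reach the normal, Laplace, gamma and uniform priors of [1], we need one more assumption.

Let $\xi$ have any law $Q$ for which the set where $\Lambda(\tau)=\ln Ee^{-\langle\tau,\xi\rangle}$ is finite is open. Let $C_Q$ be the closed convex hull of its support. A *discretization* of $Q$ is the sequence of laws $Q_k$ of $E[\xi\mid\mathcal G_k]$, where the finite σ-algebras $\mathcal G_k$ increase and generate $\sigma(\xi)$.

**Proposition 6.1.** Suppose that a method satisfies Assumptions 2.1–2.5 and is not Bayes' rule. Let $Q$ be as above, and let $y$ be interior to $AC_Q$. If an extension of the method satisfies $R(Q,L)=\lim_kR(Q_k,L)$ along some discretization, then
$$R(Q,L)=-\nabla\Lambda(A^t\lambda^*),$$
where $\lambda^*$ minimizes $\Sigma(\lambda)=\Lambda(A^t\lambda)+\langle\lambda,y\rangle$. This is the estimator of [1].

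**Proof.** By Theorem 2.2, the method is entropic on each $Q_k$. Let $\Lambda_k$ and $\Sigma_k$ correspond to $Q_k$. Jensen's inequality gives $\Lambda_k\le\Lambda$. Martingale convergence and Fatou's lemma then give $\Lambda_k\to\Lambda$ pointwise. On the open domain of $\Lambda$, the functions and their gradients converge locally uniformly [20, Theorems 10.8 and 25.7].

Since $y$ is interior, the lower semicontinuous function $\Sigma$ is coercive and is strictly convex on its open domain. So it has a unique minimizer $\lambda^*$. For large $k$, the functions $\Sigma_k$ have minimizers $\lambda_k\to\lambda^*$. The estimates $-\nabla\Lambda_k(A^t\lambda_k)$ converge to the stated limit. ∎

## 7. Conclusions

For finitely supported priors, invariance, independence, admissibility and stability leave two explicit families of estimators. Sequential processing reduces them to Bayes' rule and the entropic estimator. The choice between these two rests on one modelling decision: whether the parameter must be a support point of the prior, or may lie anywhere in the convex constraint set.

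The assumptions are imposed across all finitely supported priors, and the proofs use priors with dependent coordinates. We have not classified methods defined only for product priors. For continuous priors, our conclusion requires the additional assumption of Section 6.

## References

1. Golan, A.; Gzyl, H. An entropic estimator for linear inverse problems. *Entropy* **2012**, *14*, 892–923.
2. Golan, A.; Judge, G.G.; Miller, D. *Maximum Entropy Econometrics: Robust Estimation with Limited Data*; Wiley: New York, NY, USA, 1996.
3. Gamboa, F.; Gassiat, E. Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Stat.* **1997**, *25*, 328–350.
4. Vaisbourd, Y.; Choksi, R.; Goodwin, A.; Hoheisel, T.; Schönlieb, C.-B. Maximum entropy on the mean and the Cramér rate function in statistical estimation and inverse problems: Properties, models, and algorithms. arXiv:2211.05205.
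5. Uffink, J. The constraint rule of the maximum entropy principle. *Stud. Hist. Philos. Mod. Phys.* **1996**, *27*, 47–79.
6. Shore, J.E.; Johnson, R.W. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inf. Theory* **1980**, *26*, 26–37.
7. Tikochinsky, Y.; Tishby, N.Z.; Levine, R.D. Consistent inference of probabilities for reproducible experiments. *Phys. Rev. Lett.* **1984**, *52*, 1357–1360.
8. Paris, J.B.; Vencovská, A. A note on the inevitability of maximum entropy. *Int. J. Approx. Reason.* **1990**, *4*, 183–223.
9. Csiszár, I. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Stat.* **1991**, *19*, 2032–2066.
10. Trésor, R.; van de Laar, T.; de Vries, B. Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.
11. Caticha, A.; Giffin, A. Updating probabilities. arXiv:physics/0608185.
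12. Van Campenhout, J.M.; Cover, T.M. Maximum entropy and conditional probability. *IEEE Trans. Inf. Theory* **1981**, *27*, 483–489.
13. Goovaerts, M.J.; Kaas, R.; Laeven, R.J.A.; Tang, Q. A comonotonic image of independence for additive risk measures. *Insur. Math. Econ.* **2004**, *35*, 581–594.
14. Mu, X.; Pomatto, L.; Strack, P.; Tamuz, O. Monotone additive statistics. *Econometrica* **2024**, *92*; arXiv:2102.00618.
15. Sandomirskiy, F.; Tamuz, O. On the origin of the Boltzmann distribution. *Math. Ann.* **2025**.
16. Khinchin, A.I. *Mathematical Foundations of Statistical Mechanics*; Dover: New York, NY, USA, 1949.
17. Blackwell, D.; Girshick, M.A. *Theory of Games and Statistical Decisions*; Wiley: New York, NY, USA, 1954.
18. Heath, D.; Sudderth, W. On finitely additive priors, coherence, and extended admissibility. *Ann. Stat.* **1978**, *6*, 333–345.
19. Gull, S.F.; Skilling, J. Maximum entropy method in image processing. *IEE Proc. F* **1984**, *131*, 646–659.
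20. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.

## Appendix: Proofs

### Proof of Lemma 2.2

*Uniqueness.* The support of $p_\theta$ is $\{\theta>-\infty\}$. If $p_\theta$ and $p_{\theta'}$ are both solutions, the finiteness condition forces their supports to agree. On this common support,
$$\langle\theta-\theta',p_\theta-p_{\theta'}\rangle=0.$$
The integrand of (4) is the gradient of the convex function $\theta\mapsto t^{-1}\ln\sum_zq(z)e^{t\theta(z)}$, which is strictly convex modulo constants. Hence $\theta-\theta'$ is constant on the support, and the two laws agree.

*Interior data.* Let $y$ be in the relative interior of $AC_Q$. After deleting redundant equations, we may assume that $y$ is interior. If no equation remains, take $\theta=0$.

The integrand in (5) is bounded in absolute value by $\max_z|\langle\lambda,Az\rangle|$, and its gradient is bounded uniformly in $t$. So $\Sigma_\nu$ is differentiable and strictly convex in $\lambda$, and is jointly continuous in $(\lambda,A,y)$. For $\lambda\ne0$, dominated convergence gives
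$$\lim_{s\to\infty}\Sigma_\nu(s\lambda)/s=\max_z\langle\lambda,y-Az\rangle>0.$$
Thus there is a unique minimizer $\lambda^*$. The first order condition says that $p_\theta\in\mathcal F$ for $\theta(z)=-\langle\lambda^*,Az\rangle$. Clearly $\langle\theta,\cdot\rangle$ is constant on $\mathcal F$.

On any small sphere around $\lambda^*$, the function $\Sigma_\nu$ exceeds its value at the center. This persists under small changes of $(A,y)$. By convexity, the minimizer is continuous in $(A,y)$, and so is $p_\theta$.

*All data.* Let $y\in AC_Q$, and let $y_k\to y$ from the relative interior. Normalize the corresponding $\theta_k$ to have maximum zero. Along a subsequence, $\theta_k\to\theta$ with values in $[-\infty,0]$. Then $p_{\theta_k}\to p_\theta$, and $p_\theta$ belongs to the set $\mathcal F$ for the datum $y$.

Each $\theta_k$ is an affine function of $Az$, so $\langle\theta_k,r\rangle=\langle\theta_k,p_\theta\rangle$ for all $r\in\mathcal F$. The right side has a finite limit. Hence $\langle\theta,\cdot\rangle$ is finite and constant on $\mathcal F$, which proves existence.

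By uniqueness, the solution at $y$ is the limit of the solutions along every sequence from the relative interior. Since the relative interior is dense, the solution is continuous on $AC_Q$. ∎

### Proof of Proposition 4.1

Let $\mathcal D$ be the collection of vectors belonging to some $D(S)$. By Lemma 4.2(a), it is closed under merging entries, and under adding or deleting zeros. Put
$$\alpha=\inf_{p\in\mathcal D}\max_sp(s).$$

If $\alpha=0$, any probability vector can be approximated by merging the entries of members of $\mathcal D$. Each $D(S)$ is closed, so it is the whole simplex, and $D_Q=C_Q$. From now on let $\alpha>0$.

*Step 1. For each $S$, only finitely many $p\in D(S)$ have $\max p=\alpha$.* Otherwise, by compactness, there are such vectors with $p_k\to p$ and $p_k\ne p$. Work on two disjoint copies of $S$, and choose $A$ with kernel spanned by $(-p,p)$.

The vector $(p_k,0)$ is possible. Any possible vector with the same data has the form $(p_k-up,\,up)$. Nonnegativity and $p_k\ne p$ force $0\le u<1$.

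Suppose that $0<u<1$. The entries of $up$ are smaller than $\alpha$. So are the entries of $p_k-up$ where $p$ is positive. For large $k$, the entries of $p_k$ where $p$ vanishes are also smaller than $\alpha$. This contradicts the definition of $\alpha$.

So for large $k$, the only possible value with data $A(p_k,0)$ is $(p_k,0)$. By (2), it is the estimate. In the same way, the data $A(0,p_k)$ give the estimate $(0,p_k)$. Both data sequences tend to $A(p,0)=A(0,p)$, while the estimates have different limits. This contradicts stability.

*Step 2. The number of nonzero entries is bounded on $\mathcal D$.* Otherwise $(\eta,1-\eta)\in\mathcal D$ for infinitely many $\eta\in(0,\alpha)$. Fix such an $\eta$, and let $\epsilon>0$. By Lemma 4.2(b), $\mathcal D$ contains a coupling of $(\eta,1-\eta)$ with a vector whose entries are at most $\alpha+\epsilon$.

Merge the first row of this coupling into the single entry $\eta$. In the second row, repeatedly merge two entries that are both at most $\alpha/2$, until at most one such entry remains. The result has at most $\lfloor2/\alpha\rfloor+2$ entries, all at most $\alpha+\epsilon$.

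Pad this vector with zeros to length $\lfloor2/\alpha\rfloor+2$, and let $\epsilon\to0$ along a subsequence. We obtain a member of $\mathcal D$ of that fixed length, with first entry $\eta$ and maximum $\alpha$. There are infinitely many choices of $\eta$, which contradicts Step 1.

*Step 3.* Choose $a\in\mathcal D$ with the largest number $n$ of nonzero entries, and delete its zeros. Let $p\in\mathcal D$. A coupling of $a$ and $p$ in $\mathcal D$ has at least one nonzero entry in each of its $n$ rows, hence exactly one. So $p$ is an image of $a$. Conversely, every image of $a$ belongs to $\mathcal D$. Therefore
$$D(S)=\Big\{\sum_ja_je_{s_j}:s_1,\dots,s_n\in S\Big\},$$
and (7) follows by invariance. ∎

### Proof of Lemma 4.3

We may enlarge $W$ so that it contains $Y$ and $Z$ as blocks. On the compact set of $(y',z)\in C_{(Y,Z)}$ with $2y-y'\in C_Y$, define the continuous function
$$F(y',z)=R[W\mid Y=y',Z=z]-R[W\mid Y=2y-y'].$$
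If $F$ vanishes somewhere, its $Y$-block gives $y'=y$ and its $Z$-block gives $z=\hat z$, and the lemma follows. Suppose instead that $|F|\ge c>0$. We construct a uniform improvement.

*The problem.* Let $W^+,W^-$ be independent copies of $W$. Let $\sigma_1,\dots,\sigma_k$ be independent fair signs, independent of both copies. Put
$$W_j=W^{\sigma_j},\qquad W_j'=W^{-\sigma_j},\qquad\Gamma=(\sigma_i\sigma_j)_{i<j}.$$
For each $j$, the vectors $\Gamma,W_j,W_j'$ are independent, and $W_j,W_j'$ have the law of $W$. The sum of their $Y$-blocks, $Y_j+Y_j'=Y^++Y^-$, does not depend on $j$.

Take as prior the law of $\xi=(\Gamma,W_1,W_1',\dots,W_k,W_k')$. Let $L$ impose $\Gamma=0$ and $Y_1+Y_1'=2y$. These data are feasible, because $\Gamma$ has mean zero and is independent of $Y^++Y^-$. Let $B_j$ reveal the blocks $(Y_j,Z_j)$.

*The true differences are small on average.* Let $x\in L\cap C_Q$ have blocks $w_j,w_j'$, and put $d_j=w_j-w_j'$. Write $x=E_\pi\xi$ for a law $\pi$ on the finite sample space. The constraint on $\Gamma$ makes $\sigma_1,\dots,\sigma_k$ orthonormal under $\pi$. Since $d_j=E_\pi[\sigma_j(W^+-W^-)]$, Bessel's inequality gives
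$$\sum_{j=1}^k|d_j|^2\le\Delta^2,\qquad\Delta=\operatorname{diam}C_W. \tag{10}$$

*The estimated differences are large.* Under $B_j$, the observations are equivalent to $\Gamma=0$, $(Y_j,Z_j)=(y_j,z_j)$ and $Y_j'=2y-y_j$. By Lemma 2.1(c,d), the estimates of $w_j$ and $w_j'$ differ by $\hat d_j=F(y_j,z_j)$. Hence $|\hat d_j|\ge c$.

*The improvement.* Let $g_j$ replace these two estimates by their midpoint, and leave the other blocks unchanged. By the parallelogram identity, the squared error decreases by
$$\tfrac12\big(|\hat d_j-d_j|^2-|d_j|^2\big)\ge\tfrac14c^2-|d_j|^2.$$
By (10), the average decrease is at least $c^2/4-\Delta^2/k$ for every $x\in L\cap C_Q$. For large $k$, this contradicts Assumption 2.3. ∎

### Proof of Lemma 4.4

The probability measures on $[-\infty,\infty]$ form a weakly compact set. The condition $\int\ell\,d\nu=3/4$ is closed. So is condition (9) for any one law of $(Y,W)$, by continuity in the data. It therefore suffices to satisfy finitely many of these conditions at once.

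Take independent pairs $(Y_i,W_i)$, $1\le i\le r$, with the given laws. We may assume that $W_i$ contains $Y_i$ as a component. Add an independent fair coin $Y_0=W_0$ with values in $\{0,1\}$. All the $Y_i$ take values in a common lattice $h\mathbb Z$. Put $T=\sum_{i=0}^rY_i$ and $b=\max|T|$.

*The reservoir.* For a large integer $M$, let $V$ be independent of all these variables, with
$$\Pr(V=v)\propto e^{-v^2/(2M)},\qquad v\in h\mathbb Z\cap[-M^2,M^2].$$
Put $U=T+V$. For $u$ in the support of $U$, the conditional law of the pairs given $U=u$ has density, with respect to their prior, proportional to
$$e^{tT}\,e^{-T^2/(2M)}\,\mathbf 1\{|u-T|\le M^2\},\qquad t=u/M.$$

As $M\to\infty$, the total variation distance between this law and the law with density proportional to $e^{tT}$ tends to zero, uniformly in $u$. Indeed, if $|u|\le M^2-b$, the indicator equals one and the middle factor tends uniformly to one. Otherwise $|t|\ge M-b/M$. Both laws then concentrate on the event where $tT$ is maximal, and the indicator does not remove this event.

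Tilting by $e^{tT}$ preserves the independence of the pairs. Hence, uniformly in $u$,
$$E[W_i\mid U=u]=m_{Y_i}(W_i;u/M)+o(1). \tag{11}$$

*The choice of datum.* By (2), $R[Y_0\mid U=u]$ equals $0$ and $1$ at the two endpoints of $C_U$. By continuity, it equals $3/4$ at some $u_M\in C_U$. Let $\nu_M$ be the image under $u\mapsto u/M$ of the post-data law of $U$ at this datum. Lemma 4.1 and (11) give
$$\hat w_i:=R[W_i\mid U=u_M]=\int m_{Y_i}(W_i;t)\,d\nu_M(t)+o(1). \tag{12}$$

*Passage to the components.* Let $\hat y_i$ be the $Y_i$-component of $\hat w_i$. The variable $U-Y_i$ is independent of $(Y_i,W_i)$. By Lemma 4.3 and Lemma 2.1(c,d),
$$\hat w_i=R[W_i\mid Y_i=\hat y_i,\ U-Y_i=u_M-\hat y_i]=R[W_i\mid Y_i=\hat y_i]. \tag{13}$$

Let $\nu$ be a weak subsequential limit of $\nu_M$. Passing to the limit in (12) and (13), using continuity in the data, gives (9) for each of the given pairs. For $i=0$, (12) gives $\int\ell\,d\nu=3/4$. ∎
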